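# Maintenance Scheduling with Downtime Costs: Regularity and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the modular maintenance scheduling problem of Levi, Magnanti, Muckstadt, Segev, and Zarybnisky under downtime costs, where an action costs as much as its most expensive component. Their approximation ratios, 2 and $1/\ln 2$, are attained by policies in which the time between consecutive services of a component takes one or two values. We determine how fast such policies can approach optimality as more values are allowed. Over an infinite horizon, with at most $k$ values per component, the worst-case ratio to the optimum is $1+k^{-1+o(1)}$. It is at least $1+\Omega(k^{-1-\theta})$ for every fixed $\theta>0$, and at most $1+O((\log k)/k)$. We also prove that, for binary-encoded data, the decision problem is PSPACE-complete over finite and infinite horizons, although it admits a fully polynomial approximation scheme.

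**Keywords:** maintenance scheduling; cyclic policies; lower bounds; PSPACE-completeness; progression-free sets

## 1. INTRODUCTION

### 1.1. Regular Maintenance of Modular Systems

The components of an aircraft engine may be used only for a prescribed number of cycles between services. Since components share teardown work, it often pays to service one early, together with others. Levi et al. [8] modeled this tradeoff with a submodular cost for each maintenance action, and sought schedules simple enough to implement.

Their cycle rounding algorithm services each component at a fixed interval and has ratio 2 on dependency trees. Their shifted power-of-two algorithm has ratio $1/\ln 2$ over an infinite horizon, and in discrete time it uses at most two intervals per component. Both analyses are tight. However, the better schedule in each tight example is itself cyclic, so the examples do not tell us what is lost by insisting on simplicity. Levi et al. also asked whether exact optimization is NP-hard [8, Section 8.3].

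### 1.2. Cost Structure

We study both issues for the *downtime* cost of [8, Example 2]. Here, work on different components proceeds in parallel, and the system is unavailable until the longest job is done. The same cost arises when a vehicle replenishes locations along a road and pays for the distance to the farthest one.

This model looks benign. Whenever a component is serviced, all cheaper ones can be serviced for free, and dynamic programming finds an optimal schedule in pseudopolynomial time [2]. Lower bounds for it also carry over to the other models of [8], as explained in Section 6.4.

### 1.3. Our Results

Call a schedule *$k$-regular* if each component uses at most $k$ different intervals between consecutive services. Our results for downtime costs are as follows.

- **Lower bound for regular policies**. In Section 5.2, for every fixed $\theta>0$, we construct infinite horizon instances with $O(k)$ components on which every $k$-regular schedule loses a factor of $1+\Omega(k^{-1-\theta})$. The bound is unconditional, and it covers non-nested and continuous-time schedules.
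- **Nearly matching upper bound**. In Section 5.3, we show that every infinite horizon instance has a $k$-regular schedule within $1+O((\log k)/k)$ of optimal. Thus $\varepsilon^{-1+o(1)}$ intervals per component are necessary and sufficient to guarantee a ratio of $1+\varepsilon$.
- **Computational complexity**. In Section 6, we prove that deciding whether the optimum is at most a given value is PSPACE-complete for binary-encoded data, over either horizon. This answers the question of Levi et al. already for downtime costs. It also settles the complexity of replenishment on a line, which Bosman et al. [2] left open. A short fully polynomial approximation scheme completes the picture.

## 2. THE DOWNTIME SCHEDULING PROBLEM

Each component $i\in\{1,\ldots,n\}$ has a positive integer cycle limit $f_i$ and a nonnegative integer cost $c_i$. A schedule specifies the set $S_t$ of components serviced at each time $t=1,2,\ldots$. This action costs
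$$K(S_t)=\max_{i\in S_t}c_i,\qquad K(\emptyset)=0.$$
A *gap* of a component is the interval between two of its consecutive services, where time 0 counts as a free service of all components. Feasibility means that no gap of component $i$ is longer than $f_i$.

Over an infinite horizon, each component is serviced infinitely often and we minimize $\limsup_{t\to\infty}\frac1t\sum_{s\le t}K(S_s)$. The optimum is denoted by OPT. Over a finite horizon $T$, actions take place at times $1,\ldots,T-1$, and time $T$ closes the last gaps for free. The minimum total cost is denoted by $V(T)$, with $V(0)=0$.

DEFINITION 2.1 (Regular schedule): A schedule is $k$-regular if the gaps of each component have at most $k$ distinct lengths. The *price of regularity* $\rho_k$ is the supremum, over infinite horizon downtime instances with $\mathrm{OPT}>0$, of the best $k$-regular cost divided by OPT.

Components of zero cost can be ignored. If $f_i\ge f_j$ and $c_i\le c_j$, then $i$ can copy the service times of $j$ without affecting cost or regularity. We therefore assume that $f_1<\cdots<f_n$ and $0=c_0<c_1<\cdots<c_n$. We call $w_i=c_i-c_{i-1}$ the *increment* of component $i$.

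## 3. LITERATURE REVIEW

### 3.1. Frequency-Based Maintenance

Van Dijkhuizen and van Harten [12] studied the grouping of frequency-constrained jobs with shared set-ups. Levi et al. [8] compared frequency-based policies with arbitrary ones. In our notation, their Theorems 6.1 and 6.4 give $\rho_1\le2$ and $\rho_2\le1/\ln2$. We know of no earlier bounds on the rate at which $\rho_k$ approaches 1.

### 3.2. Computational Hardness

Schulz and Telha [10] proved integer-factorization hardness for frequency-constrained maintenance with two components, and derived from it a hardness result for the modular problem.

Bosman et al. [2] studied replenishment with fixed turnover times. On a half-line, their average tour length objective is our downtime problem. They gave a pseudopolynomial algorithm for the line, expected that case to be NP-hard, and left its membership in NP open [2, Section 3.2]. They also reduced pinwheel scheduling to the problem on series-parallel graphs. Pinwheel scheduling has since been shown to be NP-hard [7] and PSPACE-complete [3], but that reduction does not apply to lines.

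### 3.3. Related Techniques

The recurrence in Section 4.2 is of a classical type (see Fredman and Knuth [4]), and dynamic programming for this model is due to [2]. Section 5 uses Behrend's progression-free sets [1] as digits, a familiar device in additive combinatorics. Section 6 packs linear equations into the digits of an integer, as in Karp's knapsack reduction [6]. It is related in spirit to PSPACE-hardness results for circuits over sets of integers [9]. The approximation scheme uses standard list trimming, in the tradition of Ibarra and Kim [5].

## 4. PRELIMINARIES

### 4.1. Nested Schedules and Continuous Time

The *closure* of a schedule services component $i$ whenever some component $j\ge i$ is serviced. It is fully nested and has the same cost, which equals the sum of the increments of all services performed. Taking the closure may destroy regularity, and our lower bounds account for this.

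We use two observations from [8, Section 4]. First, $\mathrm{OPT}\ge\sum_i w_i/f_i$. Second, a continuous-time schedule remains feasible, and its average cost does not increase, when each action time $t$ is replaced by $\lceil t\rceil$. A gap of length $g$ then has length $\lfloor g\rfloor$ or $\lceil g\rceil$, so a $k$-regular schedule becomes $2k$-regular.

### 4.2. Splitting Trees

For real $x$, let $c(x)=\max\{c_i:f_i<x\}$, with $c(x)=0$ if $x\le f_1$. A *splitting tree* is a binary tree whose nodes have positive integer lengths. The length of an internal node is the sum of its children's lengths, and leaves have length at most $f_1$.

Such a tree recursively subdivides a time interval. At the split point of a node of length $x$, service all components with $f_i<x$, at cost $c(x)$. The gaps of component $i$ are then the maximal nodes of length at most $f_i$, so the schedule is feasible.

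LEMMA 4.1: We have $V(L)=0$ for $L\le f_1$. For $L>f_1$,
$$V(L)=c(L)+\min_{L/3\le a\le 2L/3}\bigl(V(a)+V(L-a)\bigr).\tag{1}$$
Moreover,
$$\mathrm{OPT}=\min_{1\le L\le f_n}\frac{c_n+V(L)}{L}.\tag{2}$$
Both minima are over integers.

PROOF: If $L>f_1$, the last component with $f_i<L$ must be serviced at some time $0<a<L$. Cutting the schedule there gives $V(L)\ge c(L)+V(a)+V(L-a)$. By induction, $V(L)$ is the minimum cost of a splitting tree of length $L$.

Choose an optimal tree that minimizes the total length of its internal nodes, and let $a\le b$ be the lengths of the root's children. Suppose that $b>2a$. If $b$ is internal, its longer child is longer than $a$. Exchanging these two subtrees shortens one internal node and changes no other length, a contradiction. If $b$ is a leaf, then $L\le2f_1$, and splitting into $\lfloor L/2\rfloor$ and $\lceil L/2\rceil$ is optimal. This proves (1).

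A gap of component $n$ of length $L$ costs at least $c_n+V(L)$, including the action at its end. Conversely, any such gap can be repeated forever, with a full service between copies. This proves (2). □

### 4.3. Layers

Both lower bounds use the following gadget. Let $A=\{a_1<\cdots<a_r\}$ be a set of positive integers with $a_r<2a_1$. The *layer* of $A$ consists of $r$ consecutive components with cycle limits $a_1,\ldots,a_r$ and increments
$$a_2-a_1,\ \ldots,\ a_r-a_{r-1},\ 2a_1-a_r.$$
In a fully nested schedule, the *gaps of the layer* are those of its last component. For $g\le a_r$, let $\lceil g\rceil_A$ be the least element of $A$ that is at least $g$. The *waste* of a gap of length $g$ is $\lceil g\rceil_A-g$.

LEMMA 4.2: In a gap of length $g$, including its right endpoint, the layer's components incur increments of at least $\lceil g\rceil_A$. Equality holds if those with limit less than $g$ are serviced once in the interior, and the others are not serviced there.

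PROOF: The endpoint contributes the sum of the layer's increments, which is $a_1$. If $\lceil g\rceil_A=a_i$, the first $i-1$ components need an interior service, and their increments sum to $a_i-a_1$. □

Thus a layer costs at least one per unit of time, plus its waste.

## 5. THE PRICE OF REGULARITY

### 5.1. Some Intuition

We stack layers whose lengths roughly double, in such a way that each length in one layer is the sum of exactly one pair of lengths from the layer below. A schedule with little waste must then follow a prescribed binary tree, whose leaves all have different lengths.

The strength of the bound depends on the waste caused by a wrong pair. Among $k$ generic lengths, the best wrong pair is off by a relative amount of about $k^{-2}$. Progression-free sets raise this margin to almost $k^{-1}$.

### 5.2. Construction and Analysis

THEOREM 5.1: For every $\theta>0$ there is $\kappa>0$ with the following property. For every $k\ge1$, there is an infinite horizon downtime instance with $O_\theta(k)$ components on which every $k$-regular schedule, even in continuous time, costs at least $(1+\kappa k^{-1-\theta})\,\mathrm{OPT}$.

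#### 5.2.1. The Lengths

Behrend [1] proved that $\{0,\ldots,R-1\}$ contains a set of size $R\cdot2^{-O(\sqrt{\log R})}$ in which $s+s'=2s''$ implies $s=s'=s''$. Fix $b\ge1$ and take such a set $\{s_\sigma:\sigma\in\{0,1\}^b\}$ of size $2^b$, with $R=2^{b+O(\sqrt b)}$. Put $B=20R$.

Let $y_\sigma=s_\sigma+\xi_\sigma$, where the perturbations $\xi_\sigma\in[0,0.1]$ are rational. For shorter strings, including the empty one, define $y_\tau=(y_{\tau0}+y_{\tau1})/2$. Consider the expressions
$$y_\alpha+y_\beta-2y_\tau,\qquad |\alpha|=|\beta|=|\tau|+1\le b,\quad\{\alpha,\beta\}\ne\{\tau0,\tau1\}.$$
Each is a nonconstant affine function of $\xi$, because distinct strings of equal length have disjoint sets of extensions. Choose $\xi$ so that none vanishes, and let $\gamma\in(0,1/2]$ be a lower bound on their absolute values. Both $B$ and $\gamma$ depend only on $b$.

Now let $q\ge1$ and $d=bq$. Cut a binary string $u$ of length at most $d$ into *digits* $u^1,\ldots,u^q$: first complete digits of $b$ bits, then at most one partial digit, and then empty digits. Define
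$$x_u=1+\sum_{r=1}^q y_{u^r}B^{-r},\qquad \eta=\gamma B^{-q}.$$
Then $x_u\in[1,1.1]$, and $x_{u0}+x_{u1}=2x_u$ whenever $|u|<d$.

LEMMA 5.2: If $|v|=|v'|=|u|+1\le d$ and $\{v,v'\}\ne\{u0,u1\}$, then $|x_v+x_{v'}-2x_u|\ge\eta$.

PROOF: Let digit $r$ contain position $|u|+1$. Later digits are empty in all three strings, so their contributions cancel. If the strings agree on all earlier digits, only digit $r$ contributes, and its contribution has absolute value at least $\gamma B^{-r}$.

Otherwise, let $p<r$ be the first digit on which they do not all agree. This digit is complete, so progression-freeness gives a contribution of absolute value at least $0.8B^{-p}$. The later digits together contribute at most $2RB^{-p}/(B-1)<0.2B^{-p}$. The total is therefore at least $0.6B^{-p}\ge\eta$ in absolute value. □

Taking $v'=u0$ or $v'=u1$ shows, in particular, that distinct strings of equal length have distinct values of $x$.

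#### 5.2.2. The Instance

Let $M\ge2$ be a common denominator of the numbers $x_u$, and put $M_j=2^jM$. For $|u|=d-j$, let $\ell_u=M_jx_u$, so that $\ell_u=\ell_{u0}+\ell_{u1}$ when $j\ge1$. The instance consists of the layers of the sets
$$A_j=\{\ell_u:|u|=d-j\}\subseteq[M_j,1.1M_j],\qquad j=0,\ldots,d.$$

We claim that $\mathrm{OPT}=d+1$. Lemma 4.2 gives the lower bound. To attain it, repeat an interval of length $\ell_\emptyset$, and recursively split each $\ell_u$ into $\ell_{u0}$ and $\ell_{u1}$. The interior service of each gap takes place at its split point or, in layer 0, at its rounded midpoint. This schedule is feasible and fully nested, and it meets Lemma 4.2 with equality and no waste.

LEMMA 5.3: If a schedule has average cost less than $d+1+\eta/40$, then the last component of layer 0 has more than $2^d/3$ distinct gap lengths.

PROOF: Pass to the closure. Each gap of layer $j\ge1$ is partitioned into gaps of layer $j-1$, which we call its children. A gap of layer $j$ is *bad* if its waste is at least $\eta M_j/4$, and *good* otherwise. A good gap has length $g\in[0.99M_j,1.1M_j]$. Its *type* is the string $u$ with $\ell_u=\lceil g\rceil_{A_j}$.

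Suppose that a good gap of layer $j\ge1$ has type $u$ and only good children. The length bounds force exactly two children, say of types $v$ and $v'$. The quantity
$$\ell_v+\ell_{v'}-\ell_u=M_{j-1}(x_v+x_{v'}-2x_u)$$
equals the children's waste minus the parent's waste. Its absolute value is thus less than $\eta M_{j-1}/2$. By Lemma 5.2, the children have types $u0$ and $u1$.

For every bad gap, mark its parent, or the gap itself if it lies in layer $d$. If it lies in layer 0, also mark the adjacent gaps of layer 0. A bad gap of layer $j$ causes a length of at most $4.4M_j$ to be marked, which is at most $18/\eta$ times its waste.

By Lemma 4.2, the long-run waste per unit of time is less than $\eta/40$. The marked gaps therefore cover a long-run fraction of at most $0.45$. Call a gap of layer 0 *clean* if it lies in no marked gap. Some gap $I$ of layer $d$ has more than half its length covered by clean gaps. Since $I$ is unmarked, it is good, and so it contains more than
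$$\frac{0.495M_d}{1.1M_0}>\frac{2^d}{3}$$
clean gaps.

Every proper ancestor of a clean gap is good and has only good children. Hence distinct clean gaps in $I$ have distinct types, and therefore distinct lengths.

It remains to return to the original schedule. The neighbors of a clean gap are good, and two adjacent good gaps have total length at least $1.98M_0$. This exceeds the limit of the last component of layer 0. Its original services are a subset of its services in the closure, so they must include both ends of every clean gap. Thus clean gaps are also gaps of the original schedule. □

PROOF OF THEOREM 5.1: Choose $b$ so large that $B\le2^{(1+\theta/2)b}$, and let $q=\lceil\log_2(3k)/b\rceil$. The instance has $2^{d+1}-1=O_\theta(k)$ components, and $2^d\ge3k$. By Lemma 5.3, every $k$-regular schedule has ratio at least
$$1+\frac{\gamma B^{-q}}{40(d+1)}.$$
The result follows since $B^q\le B(3k)^{1+\theta/2}$ and $d+1=O_\theta(k^{\theta/2})$. □

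### 5.3. A Nearly Matching Upper Bound

THEOREM 5.4: For infinite horizon downtime instances and $k\ge2$, we have $\rho_k\le1+O((\log k)/k)$, with an absolute constant.

Rounding every node of an optimal tree to a grid would accumulate errors over an unbounded number of levels. We instead preserve lengths in expectation, and use a basic solution of a linear program to keep the deviations small. Throughout, $m=2^\mu\ge32$ with $\mu$ an integer, and $\delta=4/m$. *Octave* $j$ is the set of integers in $[2^j,2^{j+1})$.

#### 5.3.1. Interpolating the Optimal Cost

LEMMA 5.5: There are numbers $\varepsilon_j\ge0$ with $\sum_{j\ge0}\varepsilon_j\le(2\mu+4)\mathrm{OPT}/m$ for which the following holds. Octave $j$ can be partitioned into at most $2m$ intervals of diameter at most $2^j/m$, such that any integer $a=pz+(1-p)z'$, $p\in[0,1]$, in an interval with endpoints $z\le z'$ satisfies
$$pV(z)+(1-p)V(z')\le V(a)+\varepsilon_ja.$$

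PROOF: Let $\lambda(h)$ be the optimal average cost for the components with $f_i<h$. It is nondecreasing in $h$ and at most OPT. For integers $x,y\ge0$,
$$V(x+y)\ge V(x)+V(y),\qquad \lambda(h)y-c(h)\le V(y)\le\lambda(y)y.\tag{3}$$
The first inequality follows by cutting a schedule. For the second, restrict an optimal schedule of length $y$ to the components with $f_i<h$ and repeat it, paying $c(h)$ between copies. For the third, take a uniformly random window of length $y$ in an optimal periodic schedule for the components with $f_i<y$.

Fix $j$, and put
$$h=2^{j-\mu},\qquad \Delta_j=\lambda(2^{j+1})-\lambda(h),\qquad G(x)=V(x)-\lambda(h)x.$$
Let $\bar G(x)=\max_{0\le y\le x}G(y)$. By (3), on octave $j$ we have
$$G\le\bar G\le G+c(h),\qquad 0\le\bar G\le2^{j+1}\Delta_j.$$
Divide each of $[2^j,2^{j+1})$ and $[0,2^{j+1}\Delta_j]$ into $m$ equal parts, and classify $x$ by the parts containing $x$ and $\bar G(x)$. Since $\bar G$ is nondecreasing, the classes form at most $2m$ intervals. Within one of them, $G(z)$ and $G(z')$ exceed $G(a)$ by at most $2^{j+1}\Delta_j/m+c(h)$. As $V-G$ is linear, the required inequality holds with
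$$\varepsilon_j=\frac1m\left(2\Delta_j+\frac{c(2^{j-\mu})}{2^{j-\mu}}\right).$$
Finally, telescoping gives $\sum_j\Delta_j\le(\mu+1)\mathrm{OPT}$, while
$$\sum_{s\in\mathbb Z}\frac{c(2^s)}{2^s}=\sum_iw_i\sum_{2^s>f_i}2^{-s}\le2\sum_i\frac{w_i}{f_i}\le2\,\mathrm{OPT}.\qquad\square$$

We call the endpoints of these intervals *knots*. Each octave has at most $4m$ knots.

#### 5.3.2. Building the Trees

The *relaxed cost* of a splitting tree is the sum of $c(x/(1+\delta))$ over the lengths $x$ of its internal nodes. Write $E_j=\sum_{i\le j}\varepsilon_i$, with $E_{-1}=0$.

By induction on $j$, we construct a random splitting tree $\mathcal T_a$ with finitely many outcomes for each $a$ in octave $j$. It has the following properties.

1. Its expected length is $a$, its length is always within $\delta a$ of $a$, and its expected relaxed cost is at most $V(a)+E_ja$.
2. If $a$ is a knot, it has at most two outcomes, and these bounds hold with $\delta/2$ and $E_{j-1}$ in place of $\delta$ and $E_j$.

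First, let $z$ be a knot. Take an optimal tree for $z$ generated by (1). On each path from the root, stop at the first node that is a leaf or has length at most $z/4$. Call these nodes *pieces*, and call the pruned tree the *top*. Every piece has length greater than $z/12$, so the top has $r\le11$ pieces and at most 21 nodes.

Replace each piece of length $a\le z/4$ by $\mathcal T_a$, and leave the other pieces unchanged. For any outcomes, each node of the top changes in length by a factor in $[1-\delta,1+\delta]$. The relaxed cost of an internal node of the top is thus at most its original cost. The expected total length is $z$, and the expected relaxed cost of the pieces is at most $\sum_aV(a)+E_{j-1}z$, where the sum is over the pieces.

Now reweight the outcomes of each piece so as to minimize the pieces' total expected relaxed cost, while keeping the total expected length equal to $z$. This linear program has $r+1$ equality constraints, so it has an optimal solution with at most $r+1$ positive variables. Consequently, at most one piece remains random, and that piece has two outcomes. Let $\mathcal T_z$ be the resulting tree. Its possible lengths have mean $z$ and differ by at most $2\delta\cdot z/4$. This gives property 2.

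Next, let $a=pz+(1-p)z'$ be any other member of an interval with endpoints $z,z'$. Let $\mathcal T_a$ be $\mathcal T_z$ with probability $p$, and $\mathcal T_{z'}$ otherwise. Its expected length is $a$, and Lemma 5.5 gives the cost bound. Its length differs from $a$ by at most
$$\frac am+\frac\delta2\left(1+\frac1m\right)a\le\delta a.$$
This completes the induction.

PROOF OF THEOREM 5.4: Let $L$ attain the minimum in (2). By property 1, some outcome of $\mathcal T_L$ has length $\ell$ and relaxed cost $v$ with
$$\frac{c_n+v}{\ell}\le\mathrm{OPT}+\sum_j\varepsilon_j.$$
Turn this tree into a schedule for the limits $\hat f_i=(1+\delta)f_i$, as in Section 4.2, and repeat it with a full service between copies. Compressing time by the factor $1+\delta$ gives a feasible continuous-time schedule of average cost at most
$$\left(1+\frac4m\right)\left(1+\frac{2\mu+4}{m}\right)\mathrm{OPT}.$$

We count gap lengths before compression. Every child has at least a fraction $(1-\delta)/(3(1+\delta))\ge1/4$ of its parent's length. Hence either all gaps of component $i$ have length $\ell$, or they are nodes with lengths in $(\hat f_i/4,\hat f_i]$.

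Every node comes from the top of one of the at most two outcomes of some knot $z$, and its length lies in $[z/14,2z]$. Each knot supplies at most 42 lengths, and only a constant number of octaves are relevant to component $i$. The schedule is therefore $O(m)$-regular, and it remains so in discrete time.

For large $k$, choose $m=\Theta(k)$ accordingly. For bounded $k$, use $\rho_k\le\rho_1\le2$. □

## 6. THE COMPLEXITY OF OPTIMAL SCHEDULES

### 6.1. Some Intuition

A layer with no waste tiles time with *tokens* of prescribed lengths. The length of a longer gap then records, digit by digit, several linear functions of its token counts. A cycle limit can test only the leading digits. Once these are fixed, however, the next cycle limit can test the following digits on gaps twice as long. This hierarchy of tests is enough to express alternating quantifiers.

### 6.2. Reduction and Analysis

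THEOREM 6.1: For downtime instances with binary-encoded data, deciding whether $\mathrm{OPT}\le\Lambda$ for a given rational $\Lambda$ is PSPACE-complete. The same holds for deciding whether $V(T)\le\Lambda$, with $T$ in binary.

We reduce from the PSPACE-complete problem [11] of evaluating
$$\Phi=Q_mx_m\cdots Q_1x_1\ \varphi,$$
where $Q_j\in\{\exists,\forall\}$, $m\ge2$, and $\varphi$ is a 3-CNF formula with $p$ clauses.

#### 6.2.1. Tokens and Equations

There are token kinds $X_j,\bar X_j,Y_j$ for each variable, a kind $Z_C$ for each clause, and one dummy kind. We identify $X_j$ and $\bar X_j$ with the literals of $x_j$. Put $N=2m+2p$.

An *arrangement* is a complete binary tree of height $m$, with a multiset of tokens at each leaf. A node at height $j$ is a *$j$-block*, and it contains all tokens below it. Writing $\nu$ for the vector of token counts in a block, we call the arrangement *valid* if it satisfies the following equations.

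| | Equation | Required of every |
|---|---|---|
| (a) | $\sum_a\nu(a)=N$ | 0-block |
| (b) | $\nu(X_j)+\nu(\bar X_j)=1$, for each $j$ | 0-block |
| (c) | $\sum_{a\in C}\nu(a)-\nu(Z_C)=1$, for each clause $C$ | 0-block |
| (d) | $\nu(X_j)-2^{j-1}\nu(Y_j)=0$, for each $j$ | $(j-1)$-block |
| (e) | $\nu(Y_j)=1$, for each $j$ with $Q_j=\forall$ | $j$-block |

LEMMA 6.2: A valid arrangement exists if and only if $\Phi$ is true.

PROOF: In a valid arrangement, (b) and (c) make each leaf a satisfying assignment. In a $(j-1)$-block, $\nu(X_j)$ lies between 0 and $2^{j-1}$, so (d) forces $x_j$ to be constant on the block. Moreover, $\nu(Y_j)$ is its truth value. By (e), the two children of a $j$-block have opposite values of $x_j$ when $Q_j=\forall$. By induction on $j$, the formula $Q_jx_j\cdots Q_1x_1\varphi$ is true under the values of $x_{j+1},\ldots,x_m$ on any $j$-block. The case $j=m$ gives $\Phi$.

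Conversely, take a strategy tree for $\Phi$, and duplicate the chosen child at each existential node. Give each leaf its true literals and the at most two tokens $Z_C$ per clause that (c) requires. For each $(j-1)$-block in which $x_j$ is true, put one token $Y_j$ in its first leaf. No leaf now has more than $N$ tokens, so dummies can be added to satisfy (a). □

#### 6.2.2. Encoding by Lengths

List the equations as $\alpha_e\cdot\nu=\beta_e$, for $e=0,\ldots,E$, starting with (a) and in nondecreasing order of the height $h_e$ at which they are required. Let $e_j$ be the last index with $h_e\le j$, and put $B=100\cdot4^mN$. Define token lengths and block limits by
$$\ell(a)=\sum_{e=0}^E\alpha_e(a)B^{E-e},\qquad
F_j=\sum_{e\le e_j}2^{j-h_e}\beta_eB^{E-e}+\left\lfloor\frac{B^{E-e_j}}2\right\rfloor\quad(0\le j\le m).$$
Let $T=F_m$. Its floor term is zero, because $e_m=E$.

For any multiset of at most $2^mN+1$ tokens, $|\alpha_e\cdot\nu|\le B/50$. The coefficients $2^{j-h_e}\beta_e$ are at most $B/100$. In a signed base-$B$ expansion whose digits have absolute value at most $B/20$, the positions after $e$ contribute less than $B^{E-e}/10$ in absolute value. Using also $e_j\ge1$, and $\beta_e\in\{0,1\}$ for $e\ge1$, we obtain two estimates.

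1. Any $r\le2^mN+1$ tokens have total length within $B^E/10$ of $rB^E$.
2. The limit $F_j$ is within $2^{-m}B^E/10$ of $2^jNB^E$.

Different token kinds have different coefficient vectors, and hence different lengths. These lengths lie within a factor of less than 2 of each other, and below $F_0<\cdots<F_m$.

LEMMA 6.3: Any partition of $[0,T]$ into intervals of length at most $F_j$ has at least $2^{m-j}$ parts. Furthermore, a valid arrangement exists if and only if $[0,T]$ can be tiled by tokens and grouped into successively coarser partitions $\mathcal P_0,\ldots,\mathcal P_m$, where $\mathcal P_j$ has exactly $2^{m-j}$ parts, each of length at most $F_j$.

PROOF: Estimate 2 gives $(2^{m-j}-1)F_j<T$, which proves the first claim.

In a valid arrangement, the length of a $j$-block agrees with the sum defining $F_j$ in positions $0,\ldots,e_j$. The floor term covers the remaining positions, if there are any. Thus every $j$-block has length at most $F_j$, and the root has length exactly $T$.

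Conversely, suppose that the partitions exist. By the two estimates, there are exactly $2^mN$ tokens, and a part of $\mathcal P_j$ contains at most $2^jN$ of them. It therefore contains exactly that many. So the partitions form an arrangement satisfying (a).

We prove the other equations by induction on $e$. Put $j=h_e$, and for each $j$-block $I$ let $D_I=\alpha_e\cdot\nu_I-\beta_e$. The earlier equations hold at their own heights and, by summation, in scaled form at all greater heights. Positions before $e$ thus cancel in $|I|-F_j$, where $|I|$ is the length of $I$. This gives
$$0\ge|I|-F_j\ge B^{E-e}\left(D_I-\frac1{10}-\frac12\right).$$
Since $D_I$ is an integer, $D_I\le0$. The same cancellation at the root, whose length is exactly $T$, gives $|\sum_ID_I|<1/10$. Hence every $D_I$ is zero. □

#### 6.2.3. The Instance

PROOF OF THEOREM 6.1: Recurrence (1) has logarithmic depth, so $V$, and then OPT by (2), can be computed in polynomial space.

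For hardness, put $P=\sum_{j=0}^{m-1}2^{m-j}$. The instance consists of the layer of the token lengths, followed by components with limits $F_0,\ldots,F_m$. The last of these has increment $PT$, and the other $m$ have increment 1. All numbers have polynomially many bits. Set
$$\Lambda=1+P+\frac PT.$$

Consider a gap of the last component in a fully nested schedule. If its length is $L\le T-1$, it costs at least $L+PT$ by Lemma 4.2. Its cost per unit of time is then at least $1+P+P/(T-1)>\Lambda$.

If its length is $T$, Lemmas 4.2 and 6.3 show that it costs at least
$$T+P+PT=\Lambda T.$$
Equality requires the token layer to have no waste, and the component with limit $F_j$ to have exactly $2^{m-j}$ gaps. Conversely, such partitions yield equality when the interior service of each token is placed at its rounded midpoint.

By Lemmas 6.2 and 6.3, equality is attainable exactly when $\Phi$ is true. Thus $\Phi$ is equivalent to $V(T)\le\Lambda T-c_n$ and, by (2), to $\mathrm{OPT}\le\Lambda$. □

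### 6.3. An Approximation Scheme

Theorem 6.1 rules out an approximation scheme whose running time is polynomial in the input size and $\log(1/\varepsilon)$, unless P = PSPACE. Polynomial dependence on $1/\varepsilon$ is attainable.

THEOREM 6.4: For downtime costs, either horizon, and $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximate schedule can be computed in time polynomial in the input size and $1/\varepsilon$. The schedule is given by a table from which the action at any specified time can be recovered in polynomial time.

PROOF: Let $H$ be $T$ or $f_n$, according to the horizon. Put $D=1+\lceil\log_{3/2}H\rceil$, $\zeta=\varepsilon/(2D)$, and $f_{n+1}=\infty$. We keep a list of pairs $(\ell,v)$, each representing a feasible finite schedule of length $\ell$ and cost at most $v$. Initially, the list contains only $(f_1,0)$.

In each of $D$ rounds, take every two entries $(\ell,v)$ and $(\ell',v')$, possibly equal, and every $i\le n$, and add
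$$\bigl(\min\{\ell+\ell',f_{i+1}\},\ v+v'+c_i\bigr).$$
This entry concatenates the two schedules, services components $1,\ldots,i$ at the junction, and truncates to the stated length. Then retain $(f_1,0)$ and one longest entry in each cost range $[(1+\zeta)^s,(1+\zeta)^{s+1})$. Costs are at most $2^Dc_n$, so the lists have polynomial size.

By (1) and induction, after round $r$ every $L\le(3/2)^r$ has an entry with $\ell\ge L$ and $v\le(1+\zeta)^rV(L)$. Since $(1+\zeta)^D\le1+\varepsilon$, this settles the finite horizon. For the infinite horizon, choose the entry minimizing $(c_n+v)/\min\{\ell,f_n\}$, truncate it to length at most $f_n$, and repeat it. Equation (2) gives the guarantee. Any action is recovered by following at most $D$ pointers. □

### 6.4. Additional Remarks

#### 6.4.1. Exponentially Many Intervals

The reduction also shows, unconditionally, that exact optimality can require far more irregularity than the number of components would suggest.

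COROLLARY 6.5: For every $m\ge2$, there is an infinite horizon downtime instance with $4m+2$ components in which no optimal schedule is $(2^m-1)$-regular.

PROOF: Use $m$ universal quantifiers and no clauses, so that $\mathrm{OPT}=\Lambda$. A gap of the last component costs either exactly $\Lambda$ times its length, or at least $1/T$ more. The closure of an optimal schedule therefore has three consecutive gaps of the first kind.

The middle one contains a 0-block for each of the $2^m$ assignments. A block's length determines the left-hand sides of (d) and (e), and hence its assignment. So these blocks have distinct lengths. Two adjacent 0-blocks are together longer than $F_0$, so they are gaps of the component with limit $F_0$ in the original schedule as well. □

#### 6.4.2. Other Cost Structures

Consider a path of modules with costs $w_1,\ldots,w_n$, rooted at the first, and attach component $i$ to module $i$ at no cost. Its path-additive cost is exactly $\max_{i\in S}c_i$. Our lower bounds therefore apply to path-additive dependency trees, and to general submodular costs.

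Similarly, placing location $i$ at distance $c_i/2$ from a depot on a half-line gives the average tour length problem of [2]. A line consists of two independent half-lines, so that problem is PSPACE-complete on the line for binary-encoded data. In particular, it is NP-hard, and it is not in NP unless NP = PSPACE.

## 7. CONCLUDING REMARKS

For downtime costs, the guarantees of [8] can be improved to $1+\varepsilon$. Over an infinite horizon, this requires $\varepsilon^{-1+o(1)}$ service intervals per component in the worst case. Exact optimization with binary-encoded data is PSPACE-hard.

### 7.1. Sharper Bounds

We have determined the exponent of $\rho_k-1$, but not its exact order. The subpolynomial loss in Theorem 5.1 comes mainly from the use of progression-free sets, and we do not know whether it is inherent. Our constants are also too weak to say much about $\rho_1$ and $\rho_2$, beyond showing that both exceed 1.

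### 7.2. General Submodular Costs

Theorem 5.4 relies on the optimality of fully nested schedules, which fails for general submodular costs. It would be interesting to know whether $\varepsilon^{-O(1)}$ intervals per component still suffice in that setting.
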